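# A HIDDEN RANDOM SOURCE REMOVES THE EULER FLOOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Should the source covariance of a flow-matching model be a fixed matrix at all? On a Gaussian target, every Gaussian source leaves an error of order $1/N$ after $N$ Euler steps, even with the best covariance and time grid. We show that this floor disappears in high dimension if the covariance is random and hidden from the velocity field. For targets with many independent, identically distributed channels, the population field re-estimates the covariance at each step, and Euler's method becomes a clipped Newton iteration on singular values. The limiting Wasserstein error is $\Theta(N^{-3})$ on the uniform grid, with no need to match the target covariance. When that covariance is known only up to a factor, we find a minimax grid exactly, and its error is $\exp(-\Theta(2^N))$. The effect extends beyond Gaussians. One randomized source gives limiting total-variation error $o(1/N)$ for all smooth targets with a prescribed polynomial tail and a zero-free characteristic function. Each of its components, used alone, has error at least $c/N$.

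## 1 INTRODUCTION

*Temporal Source Covariance Matching* (Anonymous, 2027; TSCM below) chooses the source so as to minimize the error of the sampler. For a Gaussian target, independent coupling and linear interpolation, it proves that the target covariance is the unique best source covariance for uniform Euler. The best error is still positive. By its Theorem A.5, every centred Gaussian source and every $N$-step grid satisfy

$$\frac{W_2(\text{output},\text{target})}{\sqrt{\text{total target variance}}}\ \ge\ 1-\cos^N\frac{\pi}{2N}\ \sim\ \frac{\pi^2}{8N}. \tag{1}$$

Its Theorem A.8 also identifies the minimax covariance when the target covariance is uncertain.

These results optimize over pure strategies. We ask what a mixed strategy can do: draw a fresh covariance for every source sample, in training and in sampling, and never reveal it to the field. The coupling, path, regression objective and solver all stay the same.

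The answer is not an average of Gaussian errors. An Euler step loses variance, and a field that does not know the source covariance attributes the loss to a colder source. The new state is then correctly distributed *for that colder source*, which leads to the same target. The error is absorbed by the hidden variable and does not accumulate. Section 2 solves these dynamics for Gaussian targets. Section 3 randomizes the whole noise law and obtains an endpoint theorem for non-Gaussian targets, where TSCM has only a one-step criterion.

**Closest prior work.** The idea that a denoiser can infer the noise level and follow the actual iterate comes from blind denoising. Kadkhodaie et al. (2026) analyze it for data of low intrinsic dimension. Our targets have full dimension, and our field is told the time. Pandey et al. (2025) use Student-$t$ sources, which are Gaussian scale mixtures. Zhou et al. (2026) prove an $\widetilde O(1/N)$ Euler bound for a broad class of sources, under much weaker target assumptions than ours.

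Higher accuracy on Gaussian targets has been obtained by changing other parts of the sampler. Levy & Elad (2026) prove third order for the midpoint rule, and exactness for large $N$ with a path calibrated to the target spectrum. Claustre et al. (2026) use direction-dependent paths, and Obzherin & Khrulkov (2026) add marginal-preserving currents to the field. To our knowledge, raising the order of Euler's method by randomizing the source alone is new.

## 2 RANDOM COVARIANCE AND NUMERICAL ERROR

A sample is an $L\times M$ matrix, with $L$ frames and $M$ channels. The target has i.i.d. columns. The source first draws a law $\nu$ on $\mathbb R^L$ and then draws i.i.d. columns from $\nu$. Sharing one temporal law across many columns is how TSCM treats spatial positions in video.

The endpoints $X_0,X_1$ are independent, $X_t=(1-t)X_0+tX_1$, and the field is $\mathbb E[X_1-X_0\mid X_t]$. We run Euler from a source sample on a grid $0=t_0<\dots<t_N=1$, with $N\ge2$ and iterates $\widehat X_n$. Put

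$$\sigma_n=\frac{1-t_n}{t_n},\qquad \lambda_n=\frac{\sigma_{n+1}}{\sigma_n},\qquad\text{so that }\lambda_{N-1}=0 .$$

In this section the target columns are $\mathcal N(0,B)$ with $B\succ0$, and $\nu=\mathcal N(0,A)$ with $A\sim\pi$. We write $\mathcal E_{N,M}$ for the left side of Eq. (1), whose denominator is $\sqrt{M\operatorname{tr}B}$.

### 2.1 SINGULAR-VALUE DYNAMICS

Define

$$f_\lambda(\rho)=\begin{cases}\rho,&0\le\rho\le1,\\ \lambda\rho+(1-\lambda)/\rho,&\rho\ge1,\end{cases}\qquad F=f_{\lambda_{N-1}}\circ\dots\circ f_{\lambda_1}. \tag{2}$$

The last map is $\min(\rho,1/\rho)$, so $0\le F\le1$. For $\rho\ge1$, $f_{1/2}$ is Newton's iteration for $\rho^2=1$. Applied to singular values, it is the classical algorithm for the polar decomposition (Higham, 1986).

Let $d$ denote the $W_2$ distance between centred Gaussians with given covariances, and set

$$Q=B^{-1/2}AB^{-1/2},\qquad \Gamma(A)=B^{1/2}F(\sigma_1Q^{1/2})^2B^{1/2},\qquad \ell(A,B)=\frac{d(\Gamma(A),B)}{\sqrt{\operatorname{tr}B}} .$$

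**Theorem 1** (Euler becomes a Newton iteration)**.**

*(a) If $\pi$ has finite mean and full support on the positive-definite cone, then*

$$\lim_{M\to\infty}\mathcal E_{N,M}^2=\int\ell(A,B)^2\,\pi(dA).$$

*(b) Let $\pi=(1-M^{-1})\delta_{A_0}+M^{-1}\pi_0$, where $A_0\succ0$ and $\pi_0$ has density proportional to $(1+\|A\|)^{-L^2-2}$ on the cone. Put $\Omega=2+\sigma_1+1/\sigma_{N-1}$. For $M\ge\max(L,\log\Omega)$,*

$$|\mathcal E_{N,M}-\ell(A_0,B)|\le C\,\frac{\sigma_1+N\sqrt{\log(M\Omega)}}{\sqrt M}, \tag{3}$$

*where $C$ depends only on $L$ and on upper and lower bounds for the eigenvalues of $A_0$ and $B$.*

The source in (b) is within total variation $1/M$ of a Gaussian. The proof shows that the posterior over $A$ explains all of the state's sample covariance in excess of the target's as noise (Appendix A.1).

### 2.2 THIRD-ORDER ACCURACY ON THE UNIFORM GRID

**Theorem 2** (uniform-grid endpoint error)**.** *Let $t_n=n/N$ and $r>0$. If $\omega=(\log N+r+1/r)/N$ is below an absolute constant, then*

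$$1-F(\sigma_1\sqrt r)=\frac r{N^3}\,\big(1+O(\omega)\big). \tag{4}$$

*Hence $\lim_M\mathcal E_{N,M}=\Theta(N^{-3})$ for the source in Theorem 1(b). The same holds in case (a) whenever $\int(\|A\|+\|A^{-1}\|)^6d\pi<\infty$.*

For $L=1$ this includes the multivariate Student-$t$ source with more than 12 degrees of freedom. The gain is already large at small budgets:

| relative error at $r=1$ | $N=2$ | $N=3$ | $N=4$ | large $N$ |
|---|---|---|---|---|
| best Gaussian source | $1/2$ | $9/25$ | $7/25$ | $\sim(2+\pi)/(4N)$ |
| source (b), $M\to\infty$ | $0$ | $1/8$ | $14/297$ | $\sim N^{-3}$ |

**Arbitrary known covariances.** Repeated channels are unnecessary if the target covariance $\Sigma$ on $\mathbb R^M$ is known. Take $L=B=1$ and multiply both endpoints by $\Sigma^{1/2}$. Euler commutes with this map. The unmultiplied laws have a rotation-invariant optimal coupling, so the same relative upper bounds hold for $\mathcal N(0,\Sigma)$.

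### 2.3 THE MINIMAX GRID UNDER UNKNOWN COVARIANCE

We use TSCM's uncertainty set $\mathcal U_\gamma=\{B:e^{-\gamma}A_0\preceq B\preceq e^\gamma A_0\}$, with $\gamma>0$. For $u\ge0$ define

$$g_2(u)=2\log\cosh u,\qquad g_{n+1}(u)=u+\log\cosh u+\operatorname{arccosh}e^{g_n(u)} .$$

Each $g_n$ increases continuously and strictly from $0$ to $\infty$.

**Theorem 3** (exact minimax grid)**.** *Let $u$ solve $g_N(u)=\gamma$. Then*

$$\varepsilon_N:=\min_{N\text{-step grids}}\ \max_{B\in\mathcal U_\gamma}\ell(A_0,B)=1-\operatorname{sech}u, \tag{5}$$

*and the minimum is attained at $\sigma_n=e^{\gamma/2}(\operatorname{sech}u)(1+e^{2u})^{1-n}$, $1\le n<N$. Moreover,*

$$\exp(-C_\gamma2^N)\le\varepsilon_N\le2\exp(-2^{N-1}e^{-\gamma}). \tag{6}$$

*The upper bound also holds for the halving grid $\sigma_n=e^{\gamma/2}2^{1-n}$, $1\le n<N$.*

Thus a grid that is uniform in log signal-to-noise ratio is exactly optimal.

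**A separation in finite dimension.** Use the halving grid with $N=\lceil\gamma/\log2+\log_2\log M\rceil+2$. Equations (3) and (6) give error $O(\log\log M\sqrt{\log M/M})$ simultaneously for all $B\in\mathcal U_\gamma$. By Eq. (1), a Gaussian source needs $M^{1/2-o(1)}$ steps to reach this accuracy, even when $B$ is known.

## 3 BEYOND GAUSSIAN TARGETS

For a non-Gaussian target, an Euler step distorts more than the covariance. We therefore hide more than the covariance.

**Targets.** Fix an even integer $a\ge2L+4$. Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and, for $f\in C^3(\mathbb R^L)$,

$$\|f\|_*=\max_{|\alpha|\le3}\sup_x\langle x\rangle^{a+|\alpha|}|\partial^\alpha f(x)| .$$

A positive density $p$ is *admissible* if $\|p\|_*<\infty$, $|x|^ap(x)$ has a positive limit at infinity, and its characteristic function $\hat p$ has no real zero.

Let $\tau\propto\langle x\rangle^{-a}$ be the Student density. Any compactly supported law with a zero-free characteristic function becomes admissible after adding an arbitrarily small multiple of $\tau$-noise. One example is a law with an atom of mass above $1/2$, whose remaining mass can be arbitrarily multimodal.

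**The source.** Let $\mathcal H_0$ be the subspace of $L^2(\langle x\rangle^adx)$ consisting of functions with zero integral. Choose $\psi_k\in C_c^\infty\cap\mathcal H_0$ with dense span in $\mathcal H_0$, scaled so that $\sum_k\|\psi_k\|_*\le\tau(0)/2$. Draw

$$\nu=\tau+\sum_k\theta_k\psi_k,\qquad\theta_k\ \text{i.i.d. uniform on }[-1,1]. \tag{7}$$

The possible values form a convex, $\|\cdot\|_*$-compact set $\mathcal V$ of densities between $\tau/2$ and $3\tau/2$. The construction depends on neither $p$ nor $N$.

**Theorem 4** (cancellation of the first-order error)**.** *Let the target columns have an admissible density $p$, and use the uniform grid with $N$ sufficiently large.*

*(a) For the source (7), the law of any $k$ output columns converges in $W_1$, as $M\to\infty$, to a law $P_{N,k}$. These laws satisfy*

$$\sup_k\frac1k\,\mathrm{KL}(P_{N,k}\,\|\,p^{\otimes k})=o(N^{-2}).$$

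*In particular, $\mathrm{TV}(P_{N,1},p)=o(1/N)$.*

*(b) If any single $\nu\in\mathcal V$ is used instead, every output column is at total-variation distance at least $c/N$ from $p$, for some $c>0$ and all $M$.*

In the limit, the field projects the current law in relative entropy onto the interpolation laws generated by $\mathcal V$. This projection can only reduce the error. The condition on $\hat p$ makes the available directions dense, so the projection absorbs the leading Euler defect (Appendix A.4).

## 4 CONCLUSION AND FUTURE WORK

A hidden source parameter that can be inferred from the state absorbs Euler error. For Gaussian targets it gives third-order or doubly exponential convergence, according to the grid. For admissible non-Gaussian targets it removes the first-order term.

These results concern exact population fields and many i.i.d. columns. The rates take $M\to\infty$ first, and only Eq. (3) quantifies that limit. Theorem 4 gives no explicit rate and excludes characteristic functions with zeros. We have not trained networks, and the source in Theorem 1(b) needs an accurate field on states that are rare in training. Dependent columns and learned fields are the natural next questions.

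## REFERENCES

F. Andersson, M. Carlsson, and K.-M. Perfekt. Operator-Lipschitz estimates for the singular value functional calculus. *Proc. Amer. Math. Soc.*, 2016.

Anonymous. Temporal source covariance matching. Under review at ICLR, 2027.

R. H. Berk. Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.*, 1966.

R. Byers and H. Xu. A new scaling for Newton's iteration for the polar decomposition and its backward stability. *SIAM J. Matrix Anal. Appl.*, 2008.

A. Claustre, H. Negrel, C. Boyer, K. Nadjahi, and E. Vanden-Eijnden. Gaussian flow-matching schedules: Implications for sampling and training. arXiv:2609.25839, 2026.

N. J. Higham. Computing the polar decomposition, with applications. *SIAM J. Sci. Stat. Comput.*, 1986.

Z. Kadkhodaie, A.-A. Pooladian, S. Chewi, and E. P. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639, 2026.

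R. Levy and M. Elad. Correcting CondOT: Exact finite-step sampling in Gaussian flow matching. arXiv:2609.39488, 2026.

E. Obzherin and V. Khrulkov. Finite-step geometry of marginal-preserving velocity fields in generative flows. arXiv:2610.37936, 2026.

K. Pandey et al. Heavy-tailed diffusion models. *ICLR*, 2025.

Y. Zhou, L. Zheng, Y. Chen, and G. Li. Flow matching from non-Gaussian sources: A theory of efficient sampling. arXiv:2611.26407, 2026.

## A PROOFS

### A.1 SINGULAR-VALUE DYNAMICS (THEOREM 1)

Put $Y_n=B^{-1/2}\widehat X_n/(t_n\sqrt M)$. The field at time zero is $-X$. Hence $Y_1=\sigma_1Q^{1/2}Z$, where $Z$ has i.i.d. $\mathcal N(0,1/M)$ entries and is independent of $A$.

Given $A$, the columns of $B^{-1/2}X_{t_n}/t_n$ are Gaussian with precision $K=(I+\sigma_n^2Q)^{-1}\preceq I$. Gaussian regression turns the Euler step into

$$Y_{n+1}=\lambda_nY_n+(1-\lambda_n)\bar KY_n. \tag{A.1}$$

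Here $\bar K$ is the mean of $K$ under the posterior proportional to $e^{-M\Phi(K)/2}\pi(dA)$, with

$$\Phi(K)=\operatorname{tr}(KS)-\log\det K,\qquad S=Y_nY_n^\top .$$

In particular $\|Y_n\|_F\le\|Y_1\|_F$.

Set $K_*=(I+(S-I)_+)^{-1}$, which corresponds to $A_*=\sigma_n^{-2}B^{1/2}(S-I)_+B^{1/2}$. Replacing $\bar K$ by $K_*$ in Eq. (A.1) applies $f_{\lambda_n}$ to the singular values of $Y_n$.

**Lemma A.1** (posterior clipping)**.** *For every $Y_n$ and $s>0$,*

$$e_n:=\|(\bar K-K_*)Y_n\|_F\le2\delta+\sqrt{2\delta},\qquad \delta=Ls-\frac2M\log\pi\{A_*\prec A\prec A_*+s\sigma_n^{-2}B\}.$$

*Proof.* Let $\Delta(K)=\Phi(K)-\Phi(K_*)$. On the displayed set, $K_*^{-1}\preceq K^{-1}\preceq K_*^{-1}+sI$, so $\Delta\le Ls$. Convexity of $\Delta$ and nonnegativity of the posterior's relative entropy with respect to $\pi$ give

$$\Delta(\bar K)\le\mathbb E_{\rm post}\Delta\le-\frac2M\log\int e^{-M\Delta/2}d\pi\le\delta .$$

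Put $E=K_*^{-1/2}\bar KK_*^{-1/2}-I$. Since $S=K_*^{-1}-(I-S)_+$ and $K_*(I-S)_+=(I-S)_+$,

$$\Delta(\bar K)=\operatorname{tr}E-\log\det(I+E)+\operatorname{tr}\big[(I-\bar K)(I-S)_+\big].$$

The last trace is nonnegative, and $x-\log(1+x)\ge x^2/(2+2|x|)$ for $x>-1$. Thus $\|E\|_F^2\le2\delta(1+\|E\|_F)$, which gives $\|E\|_F\le2\delta+\sqrt{2\delta}$.

Finally, $(\bar K-K_*)Y_n=K_*^{1/2}E\,(K_*^{1/2}Y_n)$, and both outer factors have operator norm at most one. □

*Proof of Theorem 1.* **Propagation.** An odd 1-Lipschitz function $f$ acts 1-Lipschitzly on singular values in Frobenius norm (Andersson et al., 2016). Indeed, for symmetric matrices with eigenpairs $(\xi_i,u_i)$ and $(\xi_j',u_j')$,

$$\|f(H)-f(H')\|_F^2=\sum_{i,j}\big(f(\xi_i)-f(\xi_j')\big)^2(u_i^\top u_j')^2\le\|H-H'\|_F^2,$$

and we apply this to $\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$. The odd extension of each $f_\lambda$ is 1-Lipschitz. Therefore $\|Y_N-F(Y_1)\|_F\le\sum_ne_n$.

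Let $O$ be the polar factor of $Z$, so $OO^\top=I$. Then $\zeta=\|Z-O\|_F$ satisfies

$$\mathbb E\zeta^2\le\mathbb E\|ZZ^\top-I\|_F^2=L(L+1)/M .$$

Since $F(\sigma_1Q^{1/2}O)=F(\sigma_1Q^{1/2})O$,

$$\|Y_N-F(\sigma_1Q^{1/2})Z\|_F\le\sum_ne_n+(1+\sigma_1\|Q\|^{1/2})\zeta. \tag{A.2}$$

This couples the output to the mixture $\int\mathcal N(0,\Gamma(A))^{\otimes M}\pi(dA)$.

**Error of the mixture.** Coupling conditionally on $A$ bounds the mixture's normalized distance to the target above by $(\int\ell^2d\pi)^{1/2}$. For the reverse bound, any two $L\times M$ matrices satisfy

$$d(UU^\top,U'U'^\top)\le\|U-U'\|_F, \tag{A.3}$$

as one sees by applying both to the same standard Gaussian vector. By Eq. (A.3) and the bound on $\zeta$, the sample covariances of the mixture and of the target are within $O(M^{-1/2})$ of $\Gamma(A)$ and $B$, in root-mean-square $d$-distance. Now apply Eq. (A.3) to an arbitrary coupling of the two laws. The triangle inequality gives the lower bound $(\int\ell^2d\pi)^{1/2}-O(M^{-1/2})$.

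**Case (a).** For fixed $s$, the probability in Lemma A.1 is positive and lower semicontinuous in $A_*\succeq0$. It is therefore bounded below when $\|Y_1\|_F$ is bounded. Letting $M\to\infty$ and then $s\to0$ shows that $e_n\to0$ in probability. Also $e_n^2\le\|Y_1\|_F^2$, which is uniformly integrable. So the right side of Eq. (A.2) tends to zero in $L^2$.

**Case (b).** Take $s=1/M$. The set in Lemma A.1 contains $\{A_*\prec A\prec A_*+s'B\}$ with $s'=\min(1,s\sigma_n^{-2})$, which has volume $c\,s'^{L(L+1)/2}$. Moreover $\|A_*\|\le\|B\|\,\|Y_1\|_F^2/\sigma_n^2$. The density of $\pi_0$ then gives

$$\delta\le CM^{-1}\log\big(M\Omega(1+\|Y_1\|_F)\big),\qquad\text{so}\qquad\mathbb Ee_n^2\le CM^{-1}\log(M\Omega).$$

Finally, $|\int\ell^2d\pi-\ell(A_0,B)^2|\le1/M$ because $\ell\le1$. Equation (3) follows. □

We also record that, if $r_k$ are the eigenvalues of $Q$,

$$\min_k\big[1-F(\sigma_1\sqrt{r_k})\big]\le\ell(A,B)\le\max_k\big[1-F(\sigma_1\sqrt{r_k})\big]. \tag{A.4}$$

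The lower bound follows from $d(\Gamma,B)\ge\sqrt{\operatorname{tr}B}-\sqrt{\operatorname{tr}\Gamma}$. The upper bound follows from $d(\Gamma,B)\le\|B^{1/2}(I-F(\sigma_1Q^{1/2}))\|_F$.

### A.2 THE UNIFORM GRID (THEOREM 2)

*Proof.* Let $\rho_1=\sigma_1\sqrt r$ and $\rho_{n+1}=f_{\lambda_n}(\rho_n)$. Define the inferred source variance $s_n$ by $\rho_n^2=1+\sigma_n^2s_n$ for $1\le n<N$. Put $s_0=r$ and $V_n=t_n^2+(1-t_n)^2s_n$.

For $\rho\ge1$,

$$f_\lambda(\rho)^2-1=(\rho^2-1)\big[\lambda^2-(1-\lambda)^2\rho^{-2}\big].$$

With $k=N-n-1$ we have $(1-\lambda_n)/\lambda_n=1/(kt_n)$. Thus, while $s_n\ge0$,

$$s_{n+1}=s_n\Big(1-\frac1{k^2V_n}\Big),\qquad n\le N-2. \tag{A.5}$$

The case $n=0$ follows directly from the definition of $s_1$.

Consider $n\le N-3$, and suppose all values so far lie in $[r/4,r]$.

- If $t_n\le1/2$, then $k\ge N/4$ and $V_n\ge r/16$.
- If $t_n>1/2$, then $V_n\ge1/4$ and $|V_n-1|\le C(k/N+rk^2/N^2)$.

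Summing over these steps gives $\sum k^{-2}|V_n^{-1}-1|\le C\omega$. Every partial product of the factors $1-k^{-2}$, $k\ge2$, is at least $1/2$. For small $\omega$ the next value therefore lies in $[r/4,r]$ too.

By induction, and since $\prod_{k=2}^{N-1}(1-k^{-2})=N/(2N-2)$,

$$s_{N-2}=\frac r2\,(1+O(\omega)),\qquad V_{N-2}=1-\frac4N\,(1+O(\omega)).$$

Equation (A.5) with $k=1$ now gives $s_{N-1}=-(2r/N)(1+O(\omega))$. Hence

$$\rho_{N-1}^2=1-2rN^{-3}(1+O(\omega))<1 .$$

The last map leaves $\rho_{N-1}$ unchanged, which proves Eq. (4).

The rate follows from Eq. (A.4). In case (a), Markov's inequality shows that the matrices $A$ with some $r_k+1/r_k>cN$ have probability $O(N^{-6})$. They contribute $O(N^{-6})$ to $\int\ell^2d\pi$. □

### A.3 THE MINIMAX GRID (THEOREM 3)

*Proof.* By Eq. (A.4), with equality for multiples of $A_0$, the worst-case loss is the maximum of $1-F$ over $\sigma_1[e^{-\gamma/2},e^{\gamma/2}]$. This interval has log-length $\gamma$. Choosing a grid means choosing $\sigma_1>0$ and $\lambda_1,\dots,\lambda_{N-2}\in(0,1)$ freely. As in the analysis of scaled Newton iterations (Byers & Xu, 2008), we track intervals.

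Fix $u>0$ and $c=\operatorname{sech}u$. We claim that $g_n(u)$ is the largest log-length of an interval that $n-1$ maps, ending in $f_0$, can send into $[c,1]$. This claim implies Eq. (5). For $n=2$ the largest interval is $[c,1/c]$, as claimed.

**Attainment.** Take $\lambda=(1+e^{2u})^{-1}$. Then $f_\lambda(\rho)=c\cosh(\log\rho-u)$ for $\rho\ge1$, so $f_\lambda$ maps $[c,ce^{g_{n+1}}]$ onto $[c,ce^{g_n}]$. Iterating gives the stated grid.

**Optimality.** Suppose $n$ maps, beginning with $f_\lambda$, send $[\rho_-,\rho_+]$ into $[c,1]$. No map increases its argument, so $\rho_-\ge c$ and $f_\lambda\ge c$ on the interval. By induction, its image under $f_\lambda$ has log-length at most $g_n$. Put

$$\rho_\lambda=\sqrt{(1-\lambda)/\lambda},\qquad z=\min\{\rho_+,\max(\rho_-,1,\rho_\lambda)\}.$$

If $z<\rho_+$, then $z\ge\max(1,\rho_\lambda)$, and $f_\lambda(\rho)$ is proportional to $\cosh\log(\rho/\rho_\lambda)$ on $[z,\rho_+]$. Since $\cosh(x+y)\ge\cosh x\cosh y$ for $x,y\ge0$,

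$$\cosh\log(\rho_+/z)\le f_\lambda(\rho_+)/f_\lambda(z)\le e^{g_n}.$$

The same bound is trivial if $z=\rho_+$.

Next, $z/\rho_-\le e^u/c$. This is clear if $z=\rho_-$ or $z\le1$. Otherwise $1<z\le\rho_\lambda$, so $\lambda\le1/(1+z^2)$ and

$$c\le f_\lambda(z)\le\frac{2z}{1+z^2}=\operatorname{sech}\log z,$$

which gives $z\le e^u$. The two bounds together give $\log(\rho_+/\rho_-)\le g_{n+1}$.

**Rates.** The halving grid starts from $\rho\in[1,e^\gamma]$. Each of its $N-2$ applications of $f_{1/2}$ squares $(\rho-1)/(\rho+1)$. The final error $1-1/\rho$ is therefore at most

$$2\tanh(\gamma/2)^{2^{N-2}}\le2\exp(-2^{N-1}e^{-\gamma}).$$

For the lower bound, at the optimal $u$ we have $g_2\le g_n\le\gamma$ for $n\le N$. Hence $u\le\operatorname{arccosh}e^{g_n}$, and $g_{n+1}\le3\operatorname{arccosh}e^{g_n}\le C_\gamma\sqrt{g_n}$. It follows that $g_2\ge C_\gamma^2(\gamma/C_\gamma^2)^{2^{N-2}}$. Since $\varepsilon_N=1-e^{-g_2/2}$, Eq. (6) holds after enlarging $C_\gamma$. □

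### A.4 NON-GAUSSIAN TARGETS (THEOREM 4)

In this subsection $h=1/N$, and $f_{[s]}=s^{-L}f(\cdot/s)$ denotes dilation. For a column source $\nu$, the interpolation density, flux and velocity are

$$S_t\nu=\nu_{[1-t]}*p_{[t]},\qquad J_t\nu=\nu_{[1-t]}*(xp)_{[t]}-(x\nu)_{[1-t]}*p_{[t]},\qquad v_{t,\nu}=\frac{J_t\nu}{S_t\nu},$$

extended by continuity to $t=0,1$. The operators $S_t,J_t$ are linear, and $\partial_tS_t\nu+\operatorname{div}J_t\nu=0$.

#### A.4.1 Regularity and the one-step defect

**Lemma A.2** (uniform bounds)**.** *Uniformly for $t\in[0,1]$, we have $S_t\nu\ge c\langle x\rangle^{-a}$ for $\nu\in\mathcal V$, and*

$$|\partial_t^j\partial_x^\alpha S_tf|\le C\|f\|_*\langle x\rangle^{-a-|\alpha|}\quad(j+|\alpha|\le3),$$

$$|\partial_t^j\partial_x^\alpha J_tf|\le C\|f\|_*\langle x\rangle^{1-a-|\alpha|}\quad(j+|\alpha|\le2).$$

*Proof.* Exchanging the two factors if necessary, assume $t\le1/2$. Write $S_tf(x)=\int f_{[1-t]}(x-ty)p(y)\,dy$. Restricting to $|y|\le1$ gives the lower bound. Differentiating under the integral gives the upper bound for $|x|\le1$, since $p$ has a third moment.

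At a point with $|x|=R\ge1$, fix a smooth cutoff $\chi$ equal to one on the ball of radius $R/4$ and zero outside the ball of radius $R/2$, with $|\partial^\alpha\chi|\le CR^{-|\alpha|}$. Then

$$S_tf(x)=\int f_{[1-t]}(x-ty)\chi(ty)p(y)\,dy+\int f_{[1-t]}(z)\,\big[(1-\chi)p_{[t]}\big](x-z)\,dz .$$

In the first integral $|x-ty|\ge R/2$, and each time derivative costs at most a factor $C\langle y\rangle$.

In the second, place the space derivatives on the bracket. The time derivatives of $f_{[1-t]}$ have $L^1$ norm at most $C\|f\|_*$. For $|y|\ge R/4$,

$$|\partial_t^j\partial^\alpha p_{[t]}(y)|\le Ct^{a-L-j}|y|^{-a-|\alpha|},\qquad a-L-j>0 .$$

This proves the bound for $S_t$. The same argument with exponent $a-1$ handles both terms of $J_t$. □

It follows that $|v_{t,\nu}|\le C\langle x\rangle$ and $|\nabla v_{t,\nu}|\le C$. So for small $h$, the map $T=\mathrm{id}+hv_{t,\nu}$ is a diffeomorphism with $\langle Tx\rangle=(1+O(h))\langle x\rangle$. For $\nu'\in\mathcal V$ define

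$$G(x)=\log\frac{S_{t+h}\nu'(Tx)\,\det\nabla T(x)}{S_t\nu(x)},\qquad\text{so that}\qquad\int e^GS_t\nu=1. \tag{A.6}$$

For $\nu'=\nu$, expand $G$ in $h$. The linear term vanishes by the continuity equation, and Lemma A.2 bounds the second and third derivatives. Call the quadratic coefficient $D_{t,\nu}(x)$. More generally, if $\nu'=\nu+h^2f$ with $\|f\|_*$ bounded, then uniformly in $x$,

$$G=h^2\Big[D_{t,\nu}+\frac{S_tf}{S_t\nu}\Big]+O(h^3). \tag{A.7}$$

By Lemma A.2, $D_{t,\nu}$ is uniformly bounded, continuous in $t$ at each $x$, and Lipschitz in $\nu$ from $\|\cdot\|_*$ to the supremum norm. Letting $h\to0$ in Eq. (A.6) gives $\int D_{t,\nu}S_t\nu=0$.

#### A.4.2 The limit of many columns

Condition on the drawn law $\nu^\circ$. Define $\mu_0=\nu^\circ$ and

$$\nu_n=\arg\min_{\nu\in\mathcal V}\mathrm{KL}(\mu_n\|S_{t_n}\nu),\qquad T_n=\mathrm{id}+hv_{t_n,\nu_n},\qquad\mu_{n+1}=(T_n)_\#\mu_n .$$

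Each $\mu_n$ has a density comparable to $\tau$, and the second moments are bounded uniformly in $n$ and $N$. The minimizer exists by compactness. It is unique for $n<N$, because $\mathcal V$ is convex, $\log$ is strictly concave, and $\hat p\ne0$ makes $S_{t_n}$ injective.

Let $x_{n,j}$ be the columns of $\widehat X_n$. Let $\bar x_{n,j}$ be the iterates of the same initial columns under the maps $T_n$; they are i.i.d. with law $\mu_n$. We show by induction that $\mathbb E|x_{n,j}-\bar x_{n,j}|\to0$ as $M\to\infty$.

Column $j$ of the true field is the posterior average of $v_{t_n,\nu}(x_{n,j})$. The posterior density relative to the prior (7) is proportional to

$$\exp\sum_i\log(S_{t_n}\nu/\tau)(x_{n,i}).$$

The summands are bounded and Lipschitz in both $x$ and $\nu$. By the induction hypothesis, compactness and the law of large numbers, their average converges in probability to $\int\log(S_{t_n}\nu/\tau)\,d\mu_n$, uniformly on $\mathcal V$.

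This limit has the unique maximizer $\nu_n$, and the prior charges every neighbourhood of $\nu_n$. So the posterior concentrates there, as in Berk (1966). The bound

$$|v_{t,\nu}(x)-v_{t,\nu_n}(\bar x)|\le C|x-\bar x|+C\|\nu-\nu_n\|_*\langle\bar x\rangle$$

completes the induction. Therefore $P_{N,k}=\mathbb E\,\mu_N^{\otimes k}$.

#### A.4.3 Absorption of the defect

*Proof of Theorem 4(a).* Put $q_n=S_{t_n}\nu_n$ for $n<N$, $q_N=p$, and $H_n=\mathrm{KL}(\mu_n\|q_n)$. Then $H_0=0$. Squared Hellinger distance is at most relative entropy, so Cauchy–Schwarz gives, for any $\varphi$,

$$\int|\varphi|\,|\mu_n-q_n|\le\sqrt{H_n}\,\Big(2\int|\varphi|^2(\mu_n+q_n)\Big)^{1/2}. \tag{A.8}$$

Use any $\nu'\in\mathcal V$ as a competitor at step $n+1$. A change of variables gives $H_{n+1}\le H_n-\int G\mu_n$, with $G$ from Eq. (A.6) at $(t_n,\nu_n)$. If $\|G\|_\infty\le1$, then $-\int Gq_n=\int(e^G-1-G)q_n\le\|G\|_\infty^2$. Hence

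$$H_{n+1}\le H_n+\|G\|_\infty^2+\sqrt{H_n}\,\Big(2\int G^2(\mu_n+q_n)\Big)^{1/2}. \tag{A.9}$$

**A first-order bound.** Take $\nu'=\nu_n$. Equations (A.7) and (A.9) give $\sqrt{H_{n+1}}\le\sqrt{H_n}+Ch^2$. Thus, uniformly in $n$ and $\nu^\circ$,

$$\sqrt{H_n}\le Ch. \tag{A.10}$$

**The inferred law stays near the drawn law.** Fix $\eta\in(0,1)$ and $\xi\in\mathbb R^L$. For $t_n\le1-\eta$ put

$$\varphi_n(x)=\frac{e^{i\xi\cdot x/(1-t_n)}}{\hat p\big(t_n\xi/(1-t_n)\big)} .$$

These functions are uniformly bounded, and $\int\varphi_nS_{t_n}\nu=\hat\nu(\xi)$ for every $\nu$. The increment $w=\varphi_{n+1}\circ T_n-\varphi_n$ is $O(h\langle x\rangle)$. By Eqs. (A.8) and (A.10), $\int w(\mu_n-q_n)=O(h^2)$. With $G$ taken at $\nu'=\nu_n$, we also have

$$\int wq_n=\int(\varphi_{n+1}\circ T_n)(1-e^G)q_n=O(h^2).$$

Summing the increments gives $\int\varphi_n\mu_n=\hat\nu^\circ(\xi)+O(h)$. On the other hand, $\int\varphi_n\mu_n=\hat\nu_n(\xi)+O(h)$ by Eq. (A.10). Since $\xi$ is arbitrary and $\mathcal V$ is compact,

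$$\max_{t_n\le1-\eta}\|\nu_n-\nu^\circ\|_*\to0\qquad(N\to\infty). \tag{A.11}$$

**The source directions are dense.** For $t<1$, the operator $S_t$ is bounded on $\mathcal H_0$, because $\langle x+y\rangle\le\sqrt2\langle x\rangle\langle y\rangle$ and $\int\langle y\rangle^{a/2}p<\infty$. The Fourier transform identifies $L^2(\langle x\rangle^adx)$ with the Sobolev space of order $a/2$, and $\hat p\in C^{a/2}$ has no zeros.

So if $f\in\mathcal H_0$ has $\hat f\in C_c^\infty$, the formula $\hat\psi((1-t)\xi)=\hat f(\xi)/\hat p(t\xi)$ defines $\psi\in\mathcal H_0$ with $S_t\psi=f$. Such $f$ are dense in $\mathcal H_0$. Hence $S_t(\operatorname{span}\{\psi_k\})$ is dense too.

Apply this to $-D_{t,\nu^\circ}S_t\nu^\circ\in\mathcal H_0$. We obtain a finite combination $\psi$ of the $\psi_k$ with

$$\big\|D_{t,\nu^\circ}+S_t\psi/S_t\nu^\circ\big\|_{L^2(\tau)}<\eta. \tag{A.12}$$

The left side is continuous in $t$, so finitely many $\psi$ suffice for all $t\in[0,1-\eta]$. Almost surely every coefficient of $\nu^\circ$ satisfies $|\theta_k|<1$. There is then a $\kappa$, independent of $N$, with $\nu^\circ+\psi/\kappa\in\mathcal V$ for each of these $\psi$.

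**A better competitor.** For $t_n\le1-\eta$, use the corresponding $\psi$ and set

$$\nu'=(1-\kappa h^2)\nu_n+\kappa h^2(\nu^\circ+\psi/\kappa)=\nu_n+h^2\big[\psi+\kappa(\nu^\circ-\nu_n)\big].$$

For small $h$ this lies in $\mathcal V$ by convexity. Equations (A.7), (A.11) and (A.12) give

$$\|G\|_\infty=O_\eta(h^2),\qquad\|G\|_{L^2(\tau)}\le(\eta+o(1))h^2 .$$

Now $q_n\le C\tau$ and $\|\mu_n-q_n\|_{L^1}\le Ch$. So Eq. (A.9) yields

$$H_{n+1}-H_n\le(C\eta+o(1))h^3,$$

uniformly over these steps, with $C$ independent of $\eta$.

There are at most $\eta N$ remaining steps. For them take $\nu'=\nu_n$, which gives $H_{n+1}-H_n\le Ch^3$. Thus $\limsup_NN^2H_N\le C\eta$ for every $\eta$, and $N^2H_N\to0$ almost surely.

By Eq. (A.10) and dominated convergence, $\mathbb EH_N=o(N^{-2})$. Convexity of relative entropy gives $\mathrm{KL}(P_{N,k}\|p^{\otimes k})\le k\,\mathbb EH_N$, and Pinsker's inequality gives the total-variation statement. □

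#### A.4.4 A fixed source is first order

*Proof of Theorem 4(b).* Let $c_0$ and $c_1$ be the limits of $|x|^a\nu$ and $|x|^ap$ at infinity; note that $c_0=\tau(0)$. Put $m=a-L$ and $b(t)=[c_0(1-t)^m+c_1t^m]^{1/m}$. Then $b''>0$ on $(0,1)$.

Split each convolution into the two regions where one argument is at most half the evaluation point in norm, and the negligible remainder. For $0<t<1$ and $x\ne0$, dominated convergence gives, as $R\to\infty$,

$$R^aS_t\nu(Rx)\to b^m|x|^{-a},\qquad R^{a-1}J_t\nu(Rx)\to b^{m-1}b'\,x|x|^{-a}.$$

By Lemma A.2 and Arzelà–Ascoli, these limits hold in $C^2$ and $C^1$, respectively, on $[0,1]\times\{1\le|x|\le2\}$. For the limiting functions, the expression for $G$ in Eq. (A.6) equals

$$m\log\frac{b(t+h)}{b(t)+hb'(t)} .$$

Hence $D_{t,\nu}(x)\to mb''(t)/(2b(t))$ as $|x|\to\infty$, uniformly in $t$.

With a fixed source the columns evolve independently. Let $\mu$ be the output density of one column. Along an Euler trajectory $x_0,\dots,x_N$, the changes of variables telescope:

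$$\log\frac{p(x_N)}{\mu(x_N)}=h^2\sum_{n<N}D_{t_n,\nu}(x_n)+O(h^2).$$

Also $\langle x_n\rangle\ge c\langle x_N\rangle$, and $\int_0^1b''/b>0$. So there is a fixed $R$ such that $\mu\le e^{-ch}p$ on $\{|x|>R\}$ for all large $N$. This set has positive $p$-measure, and therefore $\mathrm{TV}(\mu,p)\ge c'/N$. □
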